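\documentclass[12pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\bA{\mathbf A}\def\bC{\mathbf C}\def\bD{\mathbf D}\def\bI{\mathbf I}
\def\bM{\mathbf M}\def\bN{\mathbf N}\def\bQ{\mathbf Q}\def\bS{\mathbf S}
\def\bT{\mathbf T}\def\bU{\mathbf U}\def\bX{\mathbf X}\def\bY{\mathbf Y}\def\bZ{\mathbf Z}
\def\bb{\mathbf b}\def\be{\mathbf e}\def\bv{\mathbf v}\def\bx{\mathbf x}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}\def\CC{\mathbb C}
\def\calB{\mathcal B}\def\calE{\mathcal E}\def\calG{\mathcal G}\def\calH{\mathcal H}
\def\calJ{\mathcal J}\def\calL{\mathcal L}\def\calS{\mathcal S}
\def\vol{{\rm vol}}

\begin{document}
\title{On the Failure of Random Initialization\\ for Low Rank Tensor Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
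\maketitle

\begin{abstract}
Nonconvex methods can complete a $k$th order $d\times\cdots\times d$ tensor of low multilinear ranks from about $d^{k/2}$ entries when they start from a spectral estimate. In this paper, we ask what happens when they start at random. Let $k\ge 9$ and $d^{6+\epsilon}\le n\le d^{k-2-\epsilon}$. For every tensor of bounded multilinear ranks, we show that Langevin dynamics on the least squares objective built from $n$ exact entries stays nearly orthogonal to the truth for time $\exp(d^c)$, in each of $\exp(d^c)$ independent runs. This holds at all temperatures down to $d^{-c}$, and a similar result holds for noisy alternating minimization. The proof rests on a stability theorem for reversible dynamics that is uniform in time and needs no mixing. For the spiked tensor model of any order $k\ge5$, the same theorem shows that Langevin dynamics from a uniform start fails, at every fixed temperature, at signal strengths polynomially above the spectral threshold.
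\end{abstract}

\newpage

\section{Introduction}

Let $\bT\in\RR^{d\times\cdots\times d}$ be a tensor of order $k$ and low multilinear ranks, and suppose that we see $n$ of its entries, chosen uniformly at random. A common way to recover $\bT$ is to minimize the squared error on these entries by a gradient or alternating method. Guarantees for such methods start from a carefully constructed initial value. See, e.g., \cite{jain}, \cite{xy}, \cite{liu} and \cite{cai}. Implementations, on the other hand, often start from a random guess \citep[see, e.g.,][]{kressner}. For matrices there is good reason to do so, because a suitably regularized objective has no spurious local minima \citep{ge}. It is natural to ask whether a random guess is also enough for tensors.

\cite{xy} argued that it is not. They complete a third order tensor from about $d^{3/2}$ entries by gradient descent on a product of Grassmannians, started from a second order spectral estimate, and they indicate that about $d^{k/2}$ entries suffice at order $k$. See also \cite{montanari} and \cite{xyz}. They identify initialization as the bottleneck, a view shared by \cite{luo}, and they remark that exponentially many random seeds would be needed to obtain a good starting point. A random seed is indeed very unlikely to fall in the neighborhood covered by their local theory. The question that remains is whether the iterates can travel there later. Their evidence on this point is numerical.

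The difficulty is that, away from the truth, sampling error turns the objective into a spin glass, and little is known rigorously about the long time behavior of such systems. The same difficulty arises in the simpler spiked tensor model of \cite{richard}. The closest earlier result is due to \cite{bgj}, who proved that Langevin dynamics needs stretched exponential time to leave a band around the equator when it starts from the Gibbs measure restricted to that band. Their argument uses stationarity. At low temperature, a uniform start differs from this measure by a density of size $e^{\Theta(d)}$, which overwhelms an escape probability of size $e^{-o(d)}$. Other lower bounds allow a random start, but require fresh data at each step \citep{bgj2} or limit the number of iterations to a specific polynomial \citep{wu,dudeja}. For planted cliques, a comparable gap between worst case and natural starts was addressed by \cite{chen}, with arguments specific to that problem.

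The goal of the present article is to prove failure from a random start, with the same data reused for a stretched exponential time. We consider the objective function of \cite{xy} and perturb its gradient flow by thermal noise, which may be polynomially small. When $k\ge9$, we show that the resulting dynamics can fail with as many as
$$
n=d^{\,k-2-\epsilon}
$$
exact entries. It does so for every tensor of bounded multilinear ranks, and $\exp(d^c)$ restarts do not help. For high order tensors, therefore, dropping the spectral initial value nearly doubles the exponent of the sample size requirement. In the spiked tensor model we obtain the corresponding separation for all $k\ge5$. To our knowledge, this is the first superpolynomial lower bound in either model for low temperature Langevin dynamics from a uniform start above the spectral threshold.

Our argument makes no attempt to describe the glassy dynamics. Its core is a general stability theorem. If the initial law of a reversible process is at most $e^\Sigma$ times its equilibrium law, then its escape probabilities are bounded holomorphic functions of the potential, on a ball of radius of order $\Sigma^{-1/2}$ in the sup norm. The radius does not depend on the time horizon. If the observed entries are given random signs, the dynamics fails by symmetry. Stability lets us extrapolate this failure to the true signs.

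Several ingredients are borrowed. The sector inequality behind the stability theorem is classical in the $L^p$ theory of Markov semigroups and of elliptic operators with complex coefficients \citep{liskevich,cialdea}. Bounds on first order response in terms of entropy production are familiar in stochastic thermodynamics \citep[see, e.g.,][]{dechant}. Extrapolation from a trivial parameter value is in the spirit of \cite{barvinok}, and our treatment of sampling error is a higher order form of Lindeberg's method \citep[see, e.g.,][]{chatterjee}.

The results fall short of the expected truth in two ways. The threshold for random starts is expected to be $d^{k-1}$, and we reach only $d^{k-2}$. In particular, we obtain no separation for $k=3$ or $k=4$. We also need some thermal noise, so deterministic gradient descent is not covered.

The paper proceeds as follows. Section \ref{sec:prelim} defines the objective and the dynamics, and Section \ref{sec:main} states the main result. Its two ingredients, stability and interpolation, are developed in Sections \ref{sec:stab} and \ref{sec:interp}. Section \ref{sec:spike} treats the spiked tensor model and Section \ref{sec:disc} discusses what remains open. The proofs are in Section \ref{sec:proof}.

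\section{Preliminaries}
\label{sec:prelim}

The order $k\ge3$ and a rank bound $r$ are fixed throughout. The tensor $\bT$ has multilinear ranks at most $r$, and $\bU_j$ is an orthonormal basis for the span of its mode-$j$ fibers. We observe $n$ independent copies $(\omega_i,y_i)$ of a pair $(\omega,y)$ such that
$$
\omega\ \text{is uniform on }[d]^k,\qquad |y|\le1,\qquad \EE(y\,|\,\omega)=T(\omega).
$$
Exact completion is the case $y=T(\omega)$, with $\bT$ scaled so that $\|\bT\|_{\max}=1$. We write $\theta=d^{-k/2}\|\bT\|_{\rm F}\le1$ for the root mean square of the entries.

Fix working ranks $1\le r_1,\ldots,r_k\le r$, which need not be the true ones. Let
$$
\calJ=\calG(d,r_1)\times\cdots\times\calG(d,r_k)
$$
be the product of Grassmannians, with its canonical metric and normalized volume $\vol$. We represent $\bX\in\calJ$ by orthonormal frames $(\bX_1,\ldots,\bX_k)$. The objective function and the penalty of \cite{xy} are
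$$
F(\bX)=\min_{\bC}\frac12\sum_{i=1}^n\big\{(\bX\cdot\bC)(\omega_i)-y_i\big\}^2,\qquad
G(\bX)=\rho\sum_{j=1}^k\sum_{i=1}^d G_0\Big(\frac{d\|\bX_j^\top\be_i\|^2}{3\mu_0r_j}\Big).
$$
Here $\bX\cdot\bC$ is the Tucker product with core $\bC\in\RR^{r_1\times\cdots\times r_k}$, and $G_0(z)=e^{(z-1)_+^2}-1$. The coherence of $\bX$ and its overlap with the truth are
$$
\mu(\bX)=\max_{j,i}\frac d{r_j}\|\bX_j^\top\be_i\|^2,\qquad m(\bX)=\max_j\|\bU_j^\top\bX_j\|_{\rm F}.
$$
A small overlap rules out recovery, since the cosine of the angle between $\bT$ and any tensor $\bX\cdot\bC$ is at most $m(\bX)^k$.

The penalty vanishes on the product set $\calJ_0=\{\bX:\mu(\bX)\le3\mu_0\}$. By a random initial value we mean a draw from the uniform distribution $\nu$ on $\calJ_0$, independent of the data.

We consider two kinds of dynamics. Each is determined by a reference probability measure and a real potential $W$, and is reversible for the measure with density $e^W$.
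\begin{itemize}
\item[(L)] \emph{Langevin dynamics.} The space is a compact Riemannian manifold, the reference measure is its normalized volume, and the generator is $L=\Delta+\langle\nabla W,\nabla\,\cdot\,\rangle$.
\item[(A)] \emph{Alternating dynamics.} The space and the reference measure are $k$-fold products. Each coordinate is redrawn, at rate one, from its conditional law under the density $e^W$.
\end{itemize}
For completion at inverse temperature $\beta>0$, we run (L) on $\calJ$ with $W=-\beta(F+G)$, or (A) on $(\calJ_0,\nu)$ with $W=-\beta F$. As $\beta$ grows, the first is a smaller and smaller perturbation of gradient flow, after rescaling time. The second similarly approaches minimization of $F$ over one subspace at a time. We write $\bar\beta=\max\{1,\beta\}$. The process (L) is defined as long as the least squares core is unique, and the events we bound below include the requirement that it remains defined.

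\section{Tensor Completion from Random Initial Values}
\label{sec:main}

A random initial value has overlap about $d^{-1/2}$. Our main result says that the overlap remains small. The parameter $h$ controls both the length of the run and the probability of an exception.

\begin{theorem}
\label{th:main}
There is a constant $C_0=C_0(k,r)$ with the following property. Let $d\ge C_0$, $1\le\mu_0\le\log^2d$ and $\beta>0$, let $h\in[1,d]$ be an integer, and assume that
\begin{equation}
\label{eq:lower}
\bar\beta^9h^4d^6\log^{C_0}d\le n\le d^{2k}.
\end{equation}
Let $(\bX^{(t)})_{t\ge0}$ start from $\nu$, and suppose that one of the following holds.
\begin{itemize}
\item[(a)] It follows {\rm(L)} with $\bar\beta d^2\le\beta\rho\le n^2$, and $\bar\beta^3h^kn\theta^2\log^{C_0}d\le d^{k-2}$.
\item[(b)] It follows {\rm(A)}, and $\bar\beta^3h^{k-1}n\theta^2\log^{C_0}d\le d^{k-3}$.
\end{itemize}
Then, with probability at least $1-e^{-h}$ over the data and the dynamics,
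$$
m^2(\bX^{(t)})<\frac{h\log^4d}{d}\qquad\text{for all }0\le t\le e^h.
$$
\end{theorem}

No assumption is made on the coherence or the condition number of $\bT$. In particular, the theorem applies to the best conditioned tensors, including those of rank one. Since the exceptional probability is $e^{-h}$, a union bound handles many restarts.

\begin{corollary}
\label{co:exact}
Consider exact completion with $k\ge9$ and $1\le\mu_0\le\log^2d$. Fix $0<\epsilon<1$ and put $c=\epsilon/(2k+20)$. Suppose that
$$
d^{6+\epsilon}\le n\le d^{k-2-\epsilon},\qquad 0<\beta\le d^c,\qquad \bar\beta d^2\le\beta\rho\le n^2.
$$
Run {\rm(L)} on the same data from at most $\exp(d^c)$ random initial values, each for time $\exp(d^c)$. For large $d$, with probability at least $1-\exp(-d^c)$, no run ever reaches overlap $d^{-1/2+\epsilon}$. The same holds for {\rm(A)} if $k\ge10$ and $n\le d^{k-3-\epsilon}$.
\end{corollary}

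For $k\ge13$, the range for (L) contains the sample size $d^{k/2}{\rm polylog}(d)$ at which spectral initialization begins to work. At that sample size, with $\beta$ fixed and $k\ge15$, Theorem \ref{th:main}(a) allows $h=d^{1/2-2/k-o(1)}$.

With noisy entries, the effective sample size is $n\theta^2$, and spectral methods need $n\theta^2\ge d^{k/2}{\rm polylog}(d)$ for incoherent, well conditioned tensors \citep{xyz}. Theorem \ref{th:main}(a) separates (L) from these methods for every $k\ge5$, provided that the signal is weak enough for \eqref{eq:lower} to hold.

The thermal noise here is very small relative to the signal. In exact completion with the correct ranks, the value of $F$ at the truth is lower than at a random point by about $n\theta^2/2$, while the temperature $1/\beta$ may tend to zero.

\section{Stability of Reversible Dynamics}
\label{sec:stab}

In this section the space and the potential are arbitrary. Let $\calB$ be a set of positive reference measure and let $\tau$ be the first time at which the process is outside $\calB$. We write $\calB^+$ for the set on which $W$ influences the law of $\tau$.

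For (L), we take $\calB$ to be open and put $\calB^+=\calB$. Real potentials are assumed to have Lipschitz gradients near the closure of $\calB$. For (A), we take $\calB=\calB_1\times\cdots\times\calB_k$, and $\calB^+$ consists of the points $x$ with $x_j\notin\calB_j$ for at most one $j$. Real potentials are assumed to be bounded and measurable on $\calB^+$.

Given an initial law $\nu$ and $q>0$, define
$$
\Psi(W)=\EE_\nu e^{-q\tau},\qquad\text{so that}\qquad\PP_\nu\{\tau\le1/q\}\le e\,\Psi(W).
$$
The usual way to compare two potentials is Girsanov's formula, whose cost grows linearly with the horizon $1/q$. The next result has no such cost.

\begin{theorem}
\label{th:stab}
Let $\pi$ be the probability measure on $\calB$ with density proportional to $e^W$. Assume that $\nu\le e^\Sigma\pi$ on $\calB$ for some $\Sigma\ge4$. Then, for every $q>0$ and for either dynamics, the map $V\mapsto\Psi(W+V)$ extends to a holomorphic function on the ball of measurable $V:\calB^+\to\CC$ with
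$$
\sup|V|<\frac1{3\sqrt\Sigma}.
$$
The extension is bounded in modulus by $7$.
\end{theorem}

Informally, a reversible process that dissipates free energy $\Sigma$ can make only about $\Sigma$ irreversible choices, however long it runs. A perturbation $V$ biases each choice by about $\sup|V|$, and these biases add in quadrature. The proof shows that the survival probability remains bounded in $L^p(\pi)$ under complex perturbations of size $p^{-1/2}$. With $p=\Sigma$, passing from $\pi$ to $\nu$ costs a factor $e$ rather than $e^\Sigma$.

We shall use bounds on high derivatives through an elementary extrapolation inequality.

\begin{lemma}
\label{le:extra}
If $P\in C^h[0,1]$ is real valued and $0<z_0\le1$, then
$$
|P(1)|\le\frac1{h!}\max_{[0,1]}|P^{(h)}|+\Big(\frac h{z_0}\Big)^h\max_{[0,z_0]}|P|.
$$
\end{lemma}

\section{Interpolating from Random Signs}
\label{sec:interp}

We now return to the setting of Theorem \ref{th:main}, whose assumptions are in force throughout this section. Put $m_0^2=hd^{-1}\log^4d$ and $q=e^{-h}$, and let
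$$
\begin{array}{lll}
\calB=\{\bX\in\calJ:m(\bX)<m_0,\ \mu(\bX)<6\mu_0\},&\quad m_*=m_0^k&\quad\text{for (L)},\\[3pt]
\calB=\{\bX\in\calJ_0:m(\bX)<m_0\},&\quad m_*=m_0^{k-1}&\quad\text{for (A)}.
\end{array}
$$
In both cases, the assumption on $n\theta^2$ gives
\begin{equation}
\label{eq:upper}
\bar\beta^3n\theta^2m_*^2d^2\le(\log d)^{4k-C_0}.
\end{equation}
For $\omega=(i_1,\ldots,i_k)$, define the vector
$$
\phi_\omega(\bX)=d^{k/2}(\bX_1^\top\be_{i_1})\otimes\cdots\otimes(\bX_k^\top\be_{i_k})\in\RR^{r_1\cdots r_k}.
$$
On $\calB^+$ it satisfies
\begin{equation}
\label{eq:feat}
\|\phi_\omega\|\le K:=(6\mu_0r)^{k/2},\qquad\EE\phi_\omega\phi_\omega^\top=\bI,\qquad
\|\EE y\phi_\omega\|\le\theta\prod_j\|\bU_j^\top\bX_j\|\le\theta m_*.
\end{equation}

We encode the data additively, as the pair of tensors
$$
\bD=(\bS,\bN)=\sum_{i}(y_i\delta_{\omega_i},\delta_{\omega_i}),
$$
where $\delta_\omega$ is the indicator of the entry $\omega$. For an arbitrary pair $\bD$ of complex tensors, put
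$$
\bb_\bD=\sum_\omega S(\omega)\phi_\omega,\qquad\bM_\bD=\sum_\omega N(\omega)\phi_\omega\phi_\omega^\top,\qquad
H_\bD=\frac\beta2\,\bb_\bD^\top\bM_\bD^{-1}\bb_\bD.
$$
The function $H_\bD$ does not depend on the choice of frames. For actual data, the normal equations show that it equals $-\beta F$ up to a constant.

For a real pair $\bD$ with $\bM_\bD\succeq(n/2)\bI$ on $\calB^+$, we write $\Psi(\bD)$ for $\Psi(H_\bD-\beta G)$. For all other real pairs we set $\Psi(\bD)=1$. We call a real pair \emph{regular} if, everywhere on $\calB^+$,
$$
\|\bb_\bD\|\le b_0:=K\sqrt{nd}\,\log^2d\qquad\text{and}\qquad\|\bM_\bD-n\bI\|\le n/4.
$$

For $z\in[0,1]$, let $\PP_z$ be the law of the data when each $y_i$ is independently negated with probability $(1-z)/2$. Thus $z=0$ gives random signs and $z=1$ gives the true data. We wish to bound the value at $z=1$ of the polynomial
$$
P(z)=\EE_z\Psi(\bD).
$$
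The first lemma collects two routine estimates. Its proof, like that of Lemma \ref{le:extra}, is in the Appendix. Below, $C$ and $c$ denote positive constants that depend only on $k$ and $r$, and not on $C_0$.

\begin{lemma}
\label{le:reg}
We have $\vol(\calJ_0)\ge d^{-Cd}$. Moreover, for $z\in[0,1]$ and $n-h\le n'\le n$, the pair formed from $n'$ observations is regular with $\PP_z$-probability at least $1-\exp(-d\log^3d)$.
\end{lemma}

With random signs, the dynamics has no reason to prefer $\bU_j$ to any of its coordinatewise reflections. This yields a bound at $z=0$.

\begin{lemma}
\label{le:null}
$P(0)\le\exp(-ch\log^2d)$.
\end{lemma}

The potentials at $z=0$ and $z=1$ are far apart in the sup norm, so Theorem \ref{th:stab} cannot compare them directly. A single observation, however, changes the potential very little, and by \eqref{eq:feat} the average effect of its sign on $\calB^+$ is smaller still. This is enough to control the derivatives of $P$.

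\begin{lemma}
\label{le:der}
If $C_0$ is large enough, then $|P^{(h)}(z)|\le h!\,e^{-h}/10$ for all $z\in[0,1]$.
\end{lemma}

\section{The Spiked Tensor Model}
\label{sec:spike}

When the error is Gaussian, Theorem \ref{th:stab} applies directly and no analogue of \eqref{eq:lower} is needed. Let $\bv\in\RR^d$ be a unit vector, let $\bZ$ be a $k$th order tensor with independent standard normal entries, and put
$$
\bY=\lambda\bv^{\otimes k}+d^{-1/2}\bZ.
$$
Let $\bx_t$ follow (L) on the unit sphere with $W(\bx)=\beta d\langle\bY,\bx^{\otimes k}\rangle$, from a uniform start. The quantity $\lambda^2d$ plays the role of the sample size. Up to factors $d^{o(1)}$, spectral methods succeed for $\lambda\ge d^{(k-2)/4}$ \citep{hopkins}. Langevin dynamics is known to succeed with constant probability for $\lambda\ge d^{(k-2)/2+\epsilon}$ \citep{bgj}.

\begin{theorem}
\label{th:spike}
Let $d$ be sufficiently large in terms of $k$.
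\begin{itemize}
\item[(a)] If $\lambda\ge1$, $h\in[1,d]$ is an integer and $\bar\beta^3h^k\lambda^2\log^{2k+2}d\le d^{k-3}$, then
$$
\PP\Big\{\sup_{t\le e^h}\langle\bx_t,\bv\rangle^2>\frac{h\log^2d}{d}\Big\}\le e^{-h}.
$$
\item[(b)] If $\beta\ge1$ and $C\le\lambda\le d^{(k-2)/2}$, then
$$
\PP\Big\{\sup_{t\le1}\langle\bx_t,\bv\rangle\ge\frac12\Big\}\ge\exp\big(-Cd\lambda^{-2/(k-1)}\big).
$$
\end{itemize}
\end{theorem}

By part (a), the dynamics fails at every fixed temperature when $1\le\lambda\le d^{(k-3)/2-\epsilon}$. This range extends beyond the spectral threshold exactly when $k\ge5$. Part (b) is elementary, and shows that the stretched exponential in part (a) is close to the truth for large $k$. At $\lambda=d^{(k-2)/4}$, with $\beta\ge1$ fixed and $k\ge5$, the probability that one run of polynomial length reaches overlap $1/2$ lies between
$$
\exp\big(-d^{\frac12+\frac1{2k-2}+o(1)}\big)\qquad\text{and}\qquad\exp\big(-d^{\frac12-\frac2k-o(1)}\big).
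$$

\section{Discussions}
\label{sec:disc}

We have shown that, for tensors of high order, neither long runs nor many restarts can substitute for a good initial value. The statement concerns the iterates themselves. Functions of the whole trajectory can do better: \cite{das1,das2} recently showed that annealed Markov chains reach the algorithmic threshold for tensor PCA when their trajectories are averaged. This is consistent with Theorem \ref{th:spike}, since an average can reveal a bias far too small to be seen in any one iterate.

Three questions remain. The first is the exponent. Theorem \ref{th:stab} requires the signal's contribution to the potential on $\calB$ to be below $\Sigma^{-1/2}\approx d^{-1/2}$, whereas one expects a contribution of size $o(1)$ to be harmless. This accounts for the gap between $d^{k-2}$ and $d^{k-1}$. Closing it is what the third order case requires.

The second is the condition $n\gg d^6$, which comes from the third order term in Lemma \ref{le:der}. Removing it would extend Corollary \ref{co:exact} to all $k\ge5$. The third is the treatment of deterministic or nonreversible methods, such as the exact line search of \cite{xy} and the conjugate gradient method of \cite{kressner}. Our proof uses both noise and reversibility.

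\section{Proofs}
\label{sec:proof}

The constants $C$ and $c$ may change from line to line, and $d$ is always taken to be large in terms of $k$ and $r$.

\begin{proof}[Proof of Theorem \ref{th:main}]
The density of the vector of signs under $\PP_z$, relative to $\PP_0$, is at most $(1+z)^n$. Hence $0\le P(z)\le eP(0)$ for $z\le1/n$. Apply Lemma \ref{le:extra} with $z_0=1/n$. By Lemmas \ref{le:null} and \ref{le:der}, and since $hn\le d^{2k+1}$,
$$
P(1)\le\frac{e^{-h}}{10}+(hn)^h\exp(1-ch\log^2d)\le e^{-h-1}.
$$
The probability that either $\bM_\bD\succeq(n/2)\bI$ fails on $\calB^+$ or $\tau\le e^h$ is at most $eP(1)\le e^{-h}$. Outside this event, the process is defined and stays in $\calB$ up to time $e^h$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:exact}]
Take $h=\lceil2d^c\rceil$. Then $\bar\beta^9h^4$ and $\bar\beta^3h^k$ are both $O(d^{\epsilon/2})$, so Theorem \ref{th:main} applies to each run. A union bound over the runs completes the proof.
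\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stab}]
Put $p=\Sigma$ and $\eta=1/(3\sqrt p)\le1/6$, and let $\sup|V|<\eta$.

\paragraph{The extension.}
For (L), let $\calH$ be the complex Sobolev space $H_0^1(\calB)$, and define
$$
\calE_V(\varphi,w)=\int e^V\,\nabla\varphi\cdot\nabla\bar w\,d\pi.
$$
For (A), let $\calH=L^2(\pi)$, with functions extended by zero outside $\calB$. Extend $\pi$ to a finite measure on $\calB^+$ by the same formula for its density. Let $\Pi_j$ be the measure on pairs $(x,x')$ obtained by restricting $\pi$ to $\{x:x_l\in\calB_l\text{ for all }l\ne j\}$ and redrawing coordinate $j$ under the potential $W$. This measure is symmetric. Define
$$
\calE_V(\varphi,w)=\frac12\sum_{j=1}^k\int\frac{e^{V(x)+V(x')}}{\EE_W(e^V|x_{-j})}\,
\{\varphi(x)-\varphi(x')\}\overline{\{w(x)-w(x')\}}\,d\Pi_j.
$$
The denominator has argument in $[-\eta,\eta]$ and modulus at least $e^{-\eta}\cos\eta$. In both cases, therefore, the coefficient that depends on $V$ is bounded, and its argument is at most $3\eta=p^{-1/2}$ in absolute value.

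By the Lax--Milgram theorem, there is a unique $\varphi=\varphi_V\in\calH$ such that
\begin{equation}
\label{eq:weak}
\calE_V(\varphi,w)+q\int e^V\varphi\bar w\,d\pi=q\int e^V\bar w\,d\pi\qquad\text{for all }w\in\calH.
\end{equation}
The form on the left and the functional on the right depend holomorphically on $V$, and hence so does $\varphi_V\in\calH$.

For a real potential $V$, the form $\calE_V$ on $\calH\subset L^2(e^V\pi)$ is the Dirichlet form of the process with potential $W+V$, killed on leaving $\calB$. For (A) this follows from the symmetry of $\Pi_j$. For (L) it is the standard description of a diffusion killed outside an open set \citep[][Section 4.4]{fukushima}. Thus \eqref{eq:weak} is the resolvent equation, and for almost every $x\in\calB$,
$$
\varphi_V(x)=q\,\EE_x\int_0^\tau e^{-qt}dt=1-\EE_xe^{-q\tau}.
$$
The required extension is $1-\int_\calB\varphi_V\,d\nu$.

\paragraph{A sector inequality.}
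Fix $\varepsilon>0$, and put $g(t)=\{t/(1+\varepsilon t)\}^{p-2}$ and $\Gamma(u)=g(|u|)u$ for $u\in\CC$. As a map of $\RR^2$, $\Gamma$ is continuously differentiable with bounded derivative, and both $\Gamma$ and $D\Gamma$ vanish at zero. Let $u\ne0$, and write $\delta\in\CC$ as $\delta=(\xi+i\zeta)u/|u|$ with $\xi,\zeta$ real. With $\kappa=|u|g'(|u|)/g(|u|)\in[0,p-2]$, we have
$$
\delta\,\overline{D\Gamma(u)[\delta]}=g(|u|)\big\{(1+\kappa)\xi^2+\zeta^2+i\kappa\xi\zeta\big\}.
$$
Since $2\sqrt{1+\kappa}\,|\xi\zeta|\le(1+\kappa)\xi^2+\zeta^2$, this number lies in the closed convex cone
$$
\calS=\big\{u\in\CC:|{\rm Im}\,u|\le\tfrac12\sqrt p\ {\rm Re}\,u\big\}.
$$
Take $w=\Gamma(\varphi)\in\calH$. Summing over an orthonormal frame shows that $\nabla\varphi\cdot\nabla\bar w\in\calS$. Integrating along the segment from $\varphi(x')$ to $\varphi(x)$ shows that $\{\varphi(x)-\varphi(x')\}\overline{\{w(x)-w(x')\}}\in\calS$. Because $\tan(p^{-1/2})\le2p^{-1/2}$, rotating $\calS$ by an angle of at most $p^{-1/2}$ keeps it in the right half plane. For both dynamics, it follows that
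$$
{\rm Re}\,\calE_V(\varphi,\Gamma(\varphi))\ge0.
$$

\paragraph{The $L^p$ bound.}
Put $s=|\varphi|/(1+\varepsilon|\varphi|)\le|\varphi|$. Take real parts in \eqref{eq:weak} with $w=\Gamma(\varphi)$, drop the first term, and cancel $q$. Since $e^{2\eta}/\cos\eta\le2$,
$$
I:=\int|\varphi|^2s^{p-2}d\pi\le2\int|\varphi|s^{p-2}d\pi\le2I^{1/2}\Big(\int s^{p-2}d\pi\Big)^{1/2}.
$$
These integrals are over $\calB$, where $\pi$ has mass one. Therefore
$$
\int s^pd\pi\le I\le4\int s^{p-2}d\pi\le4\Big(\int s^pd\pi\Big)^{1-2/p},
$$
so that $\|s\|_{L^p(\pi)}\le2$. Letting $\varepsilon\downarrow0$ gives $\|\varphi\|_{L^p(\pi)}\le2$. Finally,
$$
\int_\calB|\varphi|\,d\nu\le\Big(\int_\calB|\varphi|^pd\nu\Big)^{1/p}\le2e^{\Sigma/p}=2e,
$$
and $1+2e<7$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:null}]
Consider a reflection $\bX_j\mapsto{\rm diag}(\sigma_j)\bX_j$, where $\sigma_1,\ldots,\sigma_k\in\{\pm1\}^d$. It preserves the metric, the coherence, $G$ and $\nu$. It also preserves $F$, provided that each observation at $\omega=(i_1,\ldots,i_k)$ is multiplied by $\prod_j\sigma_j(i_j)$, and this operation preserves $\PP_0$.

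In case (L), kill the process when it leaves the open set where $\mu(\bX)<6\mu_0$ and $\bM_\bD\succ0$. In case (A), do not kill it. Under $\PP_0$, the law of the surviving process, averaged over the data, is then invariant under reflections.

Fix $\bX$ with $\mu(\bX)\le6\mu_0$. For uniformly random $\sigma_j$, each entry of $\bU_j^\top{\rm diag}(\sigma_j)\bX_j$ is a Rademacher sum whose squared coefficients add up to at most $6\mu_0r/d$. By Hoeffding's inequality, for every $t\ge0$,
\begin{equation}
\label{eq:sym}
\PP_0\Big\{\bX^{(t)}\text{ survives and }m^2(\bX^{(t)})\ge\tfrac23m_0^2\Big\}
\le2kr^2\exp\Big(-\frac{dm_0^2}{18\mu_0r^3}\Big)\le e^{-ch\log^2d}.
\end{equation}
The same bound holds for a draw from $\nu$.

\paragraph{Alternating dynamics.}
The bound \eqref{eq:sym} also holds for the state after any given number $l$ of updates. The update times form a Poisson process of rate $k$, independent of the sequence of states. Using Lemma \ref{le:reg} for irregular data, we get
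$$
P(0)\le e^{-d\log^3d}+e^{-ch\log^2d}\sum_{l\ge0}\Big(\frac k{k+q}\Big)^l.
$$
The sum equals $1+ke^h$, which proves the claim.

\paragraph{Langevin dynamics.}
Let $\chi:\RR\to[0,1]$ be smooth, equal to zero on $(-\infty,2/3]$ and to one on $[1,\infty)$. Define
$$
f(\bX)=\sum_j\chi\Big(\frac{\|\bU_j^\top\bX_j\|_{\rm F}^2}{m_0^2}\Big)+\sum_{j,i}\chi\Big(\frac{d\|\bX_j^\top\be_i\|^2}{6\mu_0r_j}\Big).
$$
Then $f\ge1$ outside $\calB$. On the support of $f$, either $m^2\ge2m_0^2/3$ or $\mu\ge4\mu_0$.

Fix regular data, so that the process is not killed before $\tau$. By Dynkin's formula,
\begin{equation}
\label{eq:dynkin}
\Psi\le\EE_\nu e^{-q\tau}f(\bX^{(\tau)})\le\int f\,d\nu+\sup_\calB|Lf|\int_0^\infty e^{-qt}\,\PP_\nu\{t<\tau,\ \bX^{(t)}\in{\rm supp}f\}\,dt.
\end{equation}
On $\calB$ we have $\|\bM_\bD^{-1}\|\le2/n$, and the arguments of $G_0$ lie in $[0,2]$. Since $n$, $\beta$, $\beta\rho$ and $1/m_0$ are at most $d^C$, it follows that $\sup_\calB|Lf|\le d^C$.

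After averaging over the data, \eqref{eq:sym} controls $\int f\,d\nu$ and the part of ${\rm supp}f$ where $m^2\ge2m_0^2/3$. It remains to treat the part where $\mu\ge4\mu_0$. For regular data,
\begin{equation}
\label{eq:range}
0\le H_\bD\le\tfrac23\Sigma\quad\text{on }\calB^+,\qquad\text{where}\quad\Sigma:=\bar\beta b_0^2/n=\bar\beta K^2d\log^4d.
\end{equation}
Let $\pi'=e^{H_\bD-\beta G}\vol$. By Lemma \ref{le:reg}, $\nu\le d^{Cd}\pi'$ on $\calB$. By reversibility, for any Borel set $E\subset\calB$,
$$
\int_\calB\PP_x\{t<\tau,\ \bX^{(t)}\in E\}\,\pi'(dx)=\int_E\PP_x\{t<\tau\}\,\pi'(dx)\le\pi'(E).
$$
Where $\mu\ge4\mu_0$, we have $G\ge\rho G_0(4/3)\ge\rho/9$. Since $\beta\rho\ge\bar\beta d^2$,
$$
\PP_\nu\{t<\tau,\ \mu(\bX^{(t)})\ge4\mu_0\}\le d^{Cd}e^{\Sigma-\beta\rho/9}\le e^{-d^2/10}.
$$
Altogether,
$$
P(0)\le e^{-d\log^3d}+d^Ce^h\big(e^{-ch\log^2d}+e^{-d^2/10}\big).
$$
As $1\le h\le d$, the claim follows after decreasing $c$.
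\end{proof}

\begin{proof}[Proof of Lemma \ref{le:der}]
For one observation $(\omega,y)$ from the true law, put $\bA=(y\delta_\omega,0)$ and $\bQ=(0,\delta_\omega)$. Define an operator on functions of pairs by
$$
(\calL f)(\bD)=\tfrac12\,\EE\big\{f(\bD+\bQ+\bA)-f(\bD+\bQ-\bA)\big\}.
$$
The law of one observation under $\PP_z$ is affine in $z$, and its derivative acts as $\calL$. Differentiating the product measure $h$ times gives
\begin{equation}
\label{eq:deriv}
\frac{P^{(h)}(z)}{h!}=\binom nh\EE_z(\calL^h\Psi)(\bD_0),
\end{equation}
where $\bD_0$ is formed from $n-h$ observations. We always have $|\calL^h\Psi|\le1$. By Lemma \ref{le:reg}, irregular $\bD_0$ contribute at most $n^he^{-d\log^3d}\le e^{-h}/20$ to \eqref{eq:deriv}. From now on, fix a regular $\bD_0$.

\paragraph{Holomorphic extension in the data.}
On complex pairs, define the seminorm
$$
|\bD|=\sup_{\calB^+}\big(\|\bb_\bD\|/b_0+\|\bM_\bD\|/n\big).
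$$
Let $\Sigma$ be as in \eqref{eq:range}, and let $W=H_{\bD_0}-\beta G$. The normalizing constant of $e^W$ on $\calB$ is at most $e^{2\Sigma/3}$, and $W\ge0$ on $\calB\cap\calJ_0$. Hence $\nu\le d^{Cd}e^{2\Sigma/3}\pi\le e^\Sigma\pi$ on $\calB$, so Theorem \ref{th:stab} applies.

If $|\bD-\bD_0|\le1/4$, then $\|\bM_\bD^{-1}\|\le2/n$ and $\|\bb_\bD\|\le5b_0/4$ on $\calB^+$. Thus $H_\bD$ is holomorphic in $\bD$ there, and
$$
\sup_{\calB^+}|H_\bD-H_{\bD_0}|\le C\Sigma\,|\bD-\bD_0|.
$$
It follows that $\Psi$ extends to a holomorphic function, bounded by $7$, on the set
$$
|\bD-\bD_0|<R:=c\,\Sigma^{-3/2}.
$$
At real points of this set, the extension agrees with the original $\Psi$.

\paragraph{The effect of one observation.}
By \eqref{eq:feat},
$$
|\bA|\le a:=\frac1{\sqrt{nd}},\qquad|\bQ|\le a':=\frac{K^2}n\le a,\qquad|\EE\bA|\le\alpha:=\frac{\theta m_*}{\sqrt{nd}}.
$$
Write $\|f\|_t$ for the supremum of $|f|$ on $\{|\bD-\bD_0|<t\}$. Suppose that $f$ is holomorphic on this set, that $4a\le s<t$, and that $|\bD-\bD_0|<t-s$. At every point within $s/2$ of $\bD$, Cauchy's inequality on a polydisc gives
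$$
\big|D^lf[\xi_1,\ldots,\xi_l]\big|\le\|f\|_t\prod_{i=1}^l\frac{2l|\xi_i|}s.
$$
Expand $f(\bD+\bQ\pm\bA)$ about $\bD+\bQ$. The terms of order zero and two cancel in the difference. Moving the base point of the first derivative from $\bD+\bQ$ to $\bD$, we obtain
$$
\Big|\tfrac12\{f(\bD+\bQ+\bA)-f(\bD+\bQ-\bA)\}-Df(\bD)[\bA]\Big|\le\|f\|_t\Big(\frac{16aa'}{s^2}+\frac{36a^3}{s^3}\Big).
$$
The expectation of $Df(\bD)[\bA]$ is $Df(\bD)[\EE\bA]$. Therefore $\calL f$ is holomorphic on the smaller set, and
\begin{equation}
\label{eq:onestep}
\|\calL f\|_{t-s}\le\gamma\|f\|_t,\qquad\gamma:=36\Big(\frac\alpha s+\frac{aa'}{s^2}+\frac{a^3}{s^3}\Big).
\end{equation}

\paragraph{Iteration.}
Take $s=R/(2h)$. Since $K$ and $\Sigma/(\bar\beta d)$ are at most $\log^Cd$,
\begin{align*}
\frac{n\gamma}h&\le C\big(n\alpha\Sigma^{3/2}+nhaa'\Sigma^3+nh^2a^3\Sigma^{9/2}\big)\\
&\le\bigg\{\big(\bar\beta^3n\theta^2m_*^2d^2\big)^{1/2}+\Big(\frac{\bar\beta^6h^2d^5}n\Big)^{1/2}+\Big(\frac{\bar\beta^9h^4d^6}n\Big)^{1/2}\bigg\}\log^Cd.
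\end{align*}
By \eqref{eq:lower} and \eqref{eq:upper}, this is at most $1/\log d$ when $C_0$ is large. In particular $(a/s)^3\le\gamma\le1/\log d$, so the requirement $4a\le s$ is met. Applying \eqref{eq:onestep} $h$ times, starting from $t=R$, gives
$$
\binom nh\big|(\calL^h\Psi)(\bD_0)\big|\le7\Big(\frac{en\gamma}h\Big)^h\le7\Big(\frac e{\log d}\Big)^h\le\frac{e^{-h}}{20}.
$$
Adding the contribution of irregular $\bD_0$ to \eqref{eq:deriv} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:spike}]
Write $m=\langle\bx,\bv\rangle$ and $m_t=\langle\bx_t,\bv\rangle$. The spectral norm of $\bZ$ satisfies $\EE\|\bZ\|\le C\sqrt d$. By Gaussian concentration, the event $E=\{\|\bZ\|\le\sqrt d\log d\}$ fails with probability at most $\exp(-d\log^2d/4)$.

\paragraph{Part (a).}
Put $u^2=hd^{-1}\log^2d$. We may assume that $u<1$. Let $\calB=\{|m|<u\}$ and $q=e^{-h}$. Let $\Psi_z$ be the value of $\Psi$, given $\bZ$, when $\lambda$ is replaced by $z\lambda$, and put $P(z)=\EE(\Psi_z{\bf 1}_E)$.

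On $E$, Theorem \ref{th:stab} applies to the potential at $z=0$ with $\Sigma=2\bar\beta d\log d$. The perturbation is $V=z\beta d\lambda m^k$, and by assumption
$$
\sqrt\Sigma\,\sup_\calB|V|\le|z|\big(2\bar\beta^3\lambda^2h^kd^{3-k}\log^{2k+1}d\big)^{1/2}\le|z|\sqrt{2/\log d}.
$$
So $P$ extends to a holomorphic function, bounded by $7$, on the disc $|z|<\sqrt{\log d}/5$. Cauchy's inequality gives $|P^{(h)}|/h!\le e^{-h}/10$ on $[0,1]$.

At $z=0$, rotation invariance shows that $\bx_t$ is uniform on the sphere after averaging over $\bZ$. Hence $\PP\{m_t^2\ge2u^2/3\}\le2e^{-du^2/3}$. Use \eqref{eq:dynkin} with $f=\chi(m^2/u^2)$. On $E$ we have $|Lf|\le d^C$, because the assumptions force $\beta\le d^k$. This gives $\EE\Psi_0\le\exp(-ch\log^2d)$.

The likelihood ratio of $\bY$ at $z$, relative to $z=0$, has second moment $\exp(z^2\lambda^2d)$. This is at most $e$ for $0\le z\le d^{-k}$. For such $z$, the Cauchy--Schwarz inequality gives $P(z)\le(e\,\EE\Psi_0)^{1/2}$. Lemma \ref{le:extra} with $z_0=d^{-k}$ now yields $P(1)\le e^{-h}/5$. Finally,
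$$
\PP\{\tau\le e^h\}\le eP(1)+\PP(E^c)\le e^{-h}.
$$

\paragraph{Part (b).}
With probability at least $1/2$, we have $\|\bZ\|\le C\sqrt d$, and then
$$
Lm\ge-(d-1)m+\beta d\big\{k\lambda m^{k-1}(1-m^2)-C\big\}.
$$
Now put $u=C'\lambda^{-1/(k-1)}$, with $C'$ so large that $Lm\ge d$ whenever $u\le m\le1/2$. The assumed range of $\lambda$ ensures that $2d^{-1/2}\le u\le1/8$.

The martingale part of $m_t$ has quadratic variation at most $2t$. By Doob's inequality, it stays smaller than $u$ in absolute value up to time $1/d$, with probability at least $1-2/(du^2)\ge1/2$. On this event, a path started from $m\ge2u$ satisfies $m_t>u+td$ until it first reaches $[1/2,1]$. It therefore reaches that interval by time $1/d$. The spherical cap $\{m\ge2u\}$ has measure at least $\exp(-Cdu^2)$, and the claim follows.
\end{proof}

\appendix

\section{Proof of Lemma \ref{le:extra}}

Interpolate $P$ by a polynomial of degree at most $h-1$ at the nodes $z_i=iz_0/h$, $1\le i\le h$. By the Lagrange remainder formula, the error at $1$ is at most
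$$
\frac{\max|P^{(h)}|}{h!}\prod_i(1-z_i)\le\frac{\max|P^{(h)}|}{h!}.
$$
The nodes are at least $z_0/h$ apart, so each of the $h$ Lagrange basis polynomials has modulus at most $(h/z_0)^{h-1}$ at $1$. Since $h\le h/z_0$, the claim follows.

\section{Proof of Lemma \ref{le:reg}}

The span of the indicators of $r_j$ disjoint sets of size $\lfloor d/r_j\rfloor$ has coherence at most $2$. Any $r_j$-dimensional subspace whose projection matrix is within $1/d$ of its projection, in spectral norm, has coherence at most $3$. Orthonormal frames form a bounded subset of $\RR^{dr_j}$, so $\calG(d,r_j)$ is covered by $d^{Cd}$ balls of this radius. All such balls have the same volume. This proves the first claim.

For the second claim, fix frames representing a point of $\calB^+$. By \eqref{eq:feat} and \eqref{eq:upper},
$$
\|\EE_z\bb_\bD\|\le n\theta m_*\le\sqrt n\le b_0/4,\qquad\|\EE_z\bM_\bD-n\bI\|\le h\le n/16.
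$$
The summands of $\bb_\bD$ and $\bM_\bD$ are independent, are bounded by $K$ and $K^2$ respectively, and have at most $r^{2k}$ coordinates. Hoeffding's inequality in each coordinate gives
$$
\PP_z\big\{\|\bb_\bD\|>b_0/2\ \text{ or }\ \|\bM_\bD-n\bI\|>n/8\big\}\le Ce^{-cd\log^4d}+Ce^{-cn/K^4}\le Ce^{-cd\log^4d}.
$$
Because $n\le d^{2k}$, both $\bb_\bD$ and $\bM_\bD$ are $d^C$-Lipschitz functions of the frames. The frames representing $\calB^+$ admit a $d^{-C}$-net of cardinality at most $\exp(C'd\log d)$. A union bound over this net completes the proof.

\end{document}
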